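# Locally Private Core Numbers with Error Independent of Graph Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for $k$-core decomposition under local edge differential privacy (LEDP) have additive error at least logarithmic in the number of nodes $n$. Mundra, Papamanthou, Shun and Liu proposed letting the maximum degree $\Delta$ take the place of $n$. We study how far the dependence on $n$ can be removed.

We give an $\varepsilon$-LEDP algorithm with approximation factor $2+\eta$ for which, on every graph, the expected fraction of nodes with additive error above $t$ is $O(e^{-c\varepsilon t})$. Its mean error is therefore $O(1/\varepsilon)$, **independent of both $n$ and $\Delta$**. This tail is optimal up to constants. Each individual node has error $O((\log\Delta+\log\log n)/\varepsilon)$ with probability $2/3$.

We also prove lower bounds for any number of rounds. The error at an individual node must be $\Omega(\log\Delta/\varepsilon)$, which is tight for $\Delta\ge\log^{\Omega(1)}n$, whereas a trusted curator achieves $O(1/\varepsilon)$. When each node's messages are private for its own adjacency list, this error must also be $\Omega(\min\{\Delta,\sqrt{\log\log n}\})$.

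## 1 Introduction

The core number $k(v)$ of a node is the largest $k$ such that $v$ belongs to a subgraph of minimum degree $k$. Core numbers are used to rank people in social and contact networks, whose edges are sensitive. In the LEDP model each node keeps its adjacency list and publishes only randomized messages.

In a sparse network most core numbers are small, so an additive error that grows with $n$ eventually exceeds almost all of them. This led Mundra, Papamanthou, Shun and Liu [13] to seek bounds in terms of $\Delta$. They reduced the error $O(\log^3 n/\varepsilon)$ of [5] to $O(\log\Delta\log^2 n/\varepsilon)$. Their experiments measure the mean and the percentiles of the per-node approximation factor, and these are far better than the bound predicts. The best known bound, $O(\log n/\varepsilon)$ [4], also grows with $n$.

Logarithmic error is necessary if all nodes must be accurate simultaneously [9]. That leaves open the error of a typical node, and of any one given node. Our contributions are as follows.

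- We introduce *soft peeling*, a $(2+\eta)$-approximation whose mean error and error percentiles do not depend on the graph (Theorem 3.8). The same holds for its low out-degree ordering. The percentile bounds are optimal (Proposition 4.1).
- We determine the role of the maximum degree. For fixed $\varepsilon$ and $\Delta\ge\log^{\Omega(1)}n$, the optimal error at an individual node is $\Theta(\log\Delta/\varepsilon)$ (Theorems 3.8 and 4.2). A trusted curator achieves $O(1/\varepsilon)$ (Proposition 4.3). To our knowledge, this is the first separation between the central and the fully interactive local model for core numbers.
- We show that an individual node's error cannot be bounded nontrivially in terms of $\Delta$ alone, and that size-independent percentiles are impossible with a factor below $2$ (Theorem 4.7). Both facts follow from a locality theorem whose radius does not depend on $n$ or on the number of rounds. These two bounds assume list-wise privacy (Definition 2.1).

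| Accuracy required at | Previous work [4] | This work |
|---|---|---|
| all nodes at once | $O(\log n/\varepsilon)$ | $O(\log n/\varepsilon)$ |
| the average node | $O(\log n/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| all but a $\beta$ fraction | $O(\log n/\varepsilon)$ | $\Theta(\log(1/\beta)/\varepsilon)$ |
| each node individually, $\Delta\ge\log n$ | $O(\log n/\varepsilon)$ | $\Theta(\log\Delta/\varepsilon)$ |

*Table 1: Additive LEDP error with approximation factor $2+\eta$.*

### 1.1 Related Work

Dhulipala et al. [5] introduced LEDP core decomposition. The closest algorithms to ours are those of Dhulipala, Li and Liu [4], who run AboveThreshold at each node, an idea we reuse. They obtain error $O(\log n/\varepsilon)$ with factor $1$, or with factor $2+\eta$ in $O(\log^2n)$ rounds. Theorem 3.8 implies the second result. Henzinger, Sricharan and Zhu [9] prove a logarithmic lower bound for simultaneous accuracy, which also holds centrally, and a polynomial lower bound for one round. Interactive LEDP lower bounds are known for subgraph counts [3, 7].

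Dividing an edge smoothly between its endpoints is a standard load-balancing device; see, for example, [1]. Our version changes each node's public state only a constant number of times, which keeps its noise constant. Our central algorithm uses the balanced allocations of Hajek [10] and their relation to core numbers [2].

The locality theorem allows indistinguishability arguments in the style of Linial [12]. Its proof is modeled on cluster expansions and Lieb–Robinson bounds [11], and adapts the proof of Finner's inequality [8].

## 2 Preliminaries

Graphs are simple and undirected, with $n\ge2$ nodes. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods, and $\Delta\ge1$ for a bound on the degrees. Throughout, $\varepsilon\in(0,1]$.

A *protocol* has an arbitrary finite number of steps. At each step the curator selects a node based on the transcript so far. That node publishes a message from a countable set, computed from its adjacency list, the transcript and its private coins. Nodes may keep private state. The curator's coins count as messages whose law depends on no list. The output is a function of the transcript $\Pi$.

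Let $p_a(B;\Pi)$ be the probability that node $a$, holding list $B$, sends its messages in a full or partial transcript $\Pi$ when all other messages are as in $\Pi$. On input $G$, the probability of $\Pi$ is $\prod_a p_a(N(a);\Pi)$.

**Definition 2.1 (LEDP).** A protocol is *$\varepsilon$-LEDP* [5] if changing one edge changes the probability of every transcript by a factor of at most $e^\varepsilon$. It is *list-wise $\varepsilon$-private* if $p_a(B;\Pi)\le e^\varepsilon p_a(B';\Pi)$ for all $a$, all $\Pi$ and all $B,B'$ differing in one element.

List-wise $(\varepsilon/2)$-privacy implies $\varepsilon$-LEDP. The definition used in [13] requires the budgets of all randomizers run by the two endpoints of an edge to sum to at most $\varepsilon$. Such protocols are list-wise $\varepsilon$-private, as are the algorithms of [4, 5].

### 2.1 Privacy Tools

The distribution $\mathrm{Lap}(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$. Adding it to each coordinate of a function of $\ell_1$-sensitivity $1$ is $(1/\sigma)$-differentially private, and privacy parameters add under composition [6].

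**Lemma 2.2 (AboveThreshold [6, Theorem 3.23]).** Let $f_1,f_2,\dots$ have sensitivity $1$. Draw $\xi\sim\mathrm{Lap}(\sigma/2)$ and independent $\nu_j\sim\mathrm{Lap}(\sigma)$. Reporting whether $f_j+\nu_j\le\xi$, up to and including the first positive answer, is $(4/\sigma)$-differentially private.

### 2.2 Problem Definitions

For a factor $\alpha\ge1$, the *error* of an estimate $\hat k(v)$ is
$$\mathrm{err}_\alpha(v)=\max\{0,\ k(v)-\hat k(v),\ \hat k(v)-\alpha k(v)\}.$$

**Definition 2.3.** An algorithm that outputs estimates for all nodes is *individually $(\alpha,\zeta)$-accurate for degree $\Delta$* if $\Pr[\mathrm{err}_\alpha(v)\le\zeta]\ge2/3$ for every node $v$ of every $n$-node graph of maximum degree at most $\Delta$.

Given an ordering of the nodes, $\mathrm{out}(v)$ is the number of neighbors that come after $v$. Repeatedly deleting a node of minimum degree gives a *degeneracy ordering*. Along it, core numbers are nondecreasing and $\mathrm{out}(v)\le k(v)$.

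## 3 $k$-Core Decomposition by Soft Peeling

With noise of constant size, a constant fraction of the nodes will make wrong decisions. In ordinary peeling, a few wrong deletions can unravel an entire core. We therefore remove nodes gradually, so that each wrong outcome can be charged to noise in a connected set around it.

### 3.1 Algorithm Description

Fix $\eta\in(0,1]$. In this section, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $\eta$. Set
$$h=\lceil21/\eta\rceil,\quad \gamma=1/h,\quad m=h^2,\quad \sigma=8m/\varepsilon,\quad \kappa=\frac{2(1+2\gamma)}{1-\gamma}.$$
These satisfy
$$\frac{\kappa(1+\gamma)}{1-3\gamma}\le\frac2{1-7\gamma}\le2+\eta.\tag{1}$$

The algorithm has phases $i=0,\dots,i^*$, where $i^*$ is the first index with $K_{i^*}\ge n$. Phase $i$ has threshold $K_i$ and lasts $T_i$ rounds:
$$\lambda_i=h(1+\gamma)^i,\quad K_i=\frac{\sigma\lambda_i}{\gamma},\quad T^*=\Big\lceil\frac m\gamma\ln(2mn)\Big\rceil,\quad T_i=\min\{T^*,\lceil e^{\lambda_i/8}\rceil\}.$$
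Note that $\lambda_{i+1}\ge\lambda_i+1$, and hence $\lambda_i\ge i+1$.

**Coordinator.** The coordinator (the curator) publishes a *level* $x_v\in\{0,\dots,m\}$ for each node. A node is *active* while $x_v<m$ and *exits* when it reaches level $m$.

**Node.** Two active neighbors divide their edge, and the one at the higher level takes the larger share. The *load* of an active node is
$$\ell_v=\sum_{u\in N(v)\text{ active}}\phi(x_v-x_u),\qquad \phi(z)=\min\Big\{1,\max\Big\{0,\frac12+\frac z{2h}\Big\}\Big\}.$$
Note that $\phi(z)+\phi(-z)=1$.

> **Algorithm 1: Soft Peeling**
>
> 1. Set all levels to $0$. Each node privately draws $\xi_v\sim\mathrm{Lap}(\sigma/2)$.
> 2. For $i=0,\dots,i^*$, repeat $T_i$ times:
>    - Each active $v$ draws $\nu\sim\mathrm{Lap}(\sigma)$ and announces whether $\ell_v+\nu\le K_i+\xi_v$.
>    - All nodes that answered yes *move*: each increases its level by one and redraws $\xi_v$.
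> 3. Let $i(v)$ be the phase in which $v$ exited, or $i^*$ if it never did. Output $\hat k(v)=\kappa K_{i(v)}$.
> 4. Order the nodes by exit round. Place those that never exited last, and break ties by ID.

**Example.** Ignore noise, and consider the $k$-th power of a long cycle, which is $2k$-regular. Ordinary peeling removes it at threshold $2k$, but already at threshold $k$ if $k$ consecutive nodes are wrongly deleted. In soft peeling all loads start at $k$, so the nodes climb together once the threshold reaches $k$. Lemma 3.3 shows that they cannot exit at a substantially smaller threshold unless the noise is widespread.

### 3.2 Theoretical Analysis

**Memory Analysis and Communication Cost.** There are $O(\log^2n)$ rounds. Each node sends at most one bit per round and stores one noise value besides its list. The coordinator stores $O(n)$ words and announces at most $mn$ moves in total.

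**Privacy Guarantees.**

**Lemma 3.1.** Algorithm 1 is list-wise $(\varepsilon/2)$-private, and hence $\varepsilon$-LEDP.

*Proof.* Fix a transcript. Each load $\ell_v$ is then a sum over $N(v)$ of fixed numbers in $[0,1]$, so it has sensitivity $1$. Node $v$ runs at most $m$ independent instances of Lemma 2.2. Their total cost is $4m/\sigma=\varepsilon/2$. ∎

**Approximation Guarantees.** Say that a node, when it moves, *pays* its current share to each edge joining it to an active neighbor. The total paid in one move is the node's load.

**Lemma 3.2 (Payments).** At any time, the total paid to an edge $\{u,v\}$ is at least $\frac{1-\gamma}2(x_u+x_v)$.

*Proof.* First suppose that a node pays its share even when the other endpoint has exited. Put $\psi=\phi-\frac12$ and $\Psi(z)=\int_0^z\psi$. The function $\psi$ is odd, nondecreasing and $\frac1{2h}$-Lipschitz, so $\Psi\ge0$.

Consider a round that starts with $z=x_u-x_v$, in which the levels increase by $\delta_u,\delta_v\in\{0,1\}$. The payment is
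$$\frac{\delta_u+\delta_v}2+\psi(z)(\delta_u-\delta_v)\ \ge\ \Big(\frac12-\frac1{4h}\Big)(\delta_u+\delta_v)+\Psi(z+\delta_u-\delta_v)-\Psi(z).$$
Summing over rounds gives at least $(\frac12-\frac1{4h})(x_u+x_v)$.

Now remove the payments made after one endpoint reached level $m$. If there are any, they total at most
$$\sum_{j\ge1}\phi(-j)\le \frac h4=\frac m{4h}\le\frac{x_u+x_v}{4h}.\qquad∎$$

Let $R_i=T_0+\dots+T_i$, so that $R_i\le2\lambda_ie^{\lambda_i/8}\le6e^{\lambda_i/4}$. Draw each node's sequences of $\xi$'s and $\nu$'s in advance. Let $E_{u,i}$ be the largest $|\xi|$ plus the largest $|\nu|$ among the first $R_i$ draws of each kind at $u$. Every comparison made by $u$ in phases $0,\dots,i$ is perturbed by at most $E_{u,i}$.

Define the *excess* $X_{u,i}=\max\{0,E_{u,i}/\sigma-\lambda_i\}$. Excesses are independent across nodes, and for $y\ge0$,
$$\Pr[X_{u,i}>y]\le2R_ie^{-(\lambda_i+y)/2}\le12e^{-\lambda_i/4}e^{-y/2}.\tag{2}$$

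Call a nonempty set $Y$ *$i$-noisy* if $\sum_{u\in Y}X_{u,i}\ge\lambda_i|Y|/m$. We have $E_{u,i}\le\gamma K_i+\sigma X_{u,i}$ and $\sigma\lambda_i=\gamma K_i$. So a set $Y$ that is not $i$-noisy satisfies
$$\sum_{u\in Y}y_uE_{u,i}\le2\gamma K_i\sum_{u\in Y}y_u\qquad\text{for all weights }y_u\in[1,m].\tag{3}$$

In phase $i$, call $v$ *high* if $k(v)>\kappa K_i$ and *low* if $k(v)\le(1-3\gamma)K_i$. Call $v$ *wrong in phase $i$* if, when that phase ends, it is high and has exited, or it is low and is still active.

**Lemma 3.3 (High Nodes).** At the end of phase $i$, every component of the subgraph induced by the high nodes of positive level is $i$-noisy.

*Proof.* The high nodes induce a graph $H$ of minimum degree greater than $\kappa K_i$. Let $Y$ be a component as in the statement. An $H$-neighbor of $Y$ outside $Y$ has level $0$, so all payments to $H$-edges meeting $Y$ come from $Y$. Every move of $u$ so far had load at most $K_i+E_{u,i}$. By Lemma 3.2,
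$$\sum_{u\in Y}x_u(K_i+E_{u,i})\ \ge\ \frac{1-\gamma}2\sum_{u\in Y}x_u\deg_H(u)\ >\ (1+2\gamma)K_i\sum_{u\in Y}x_u.$$
Thus (3) fails for $y_u=x_u$. ∎

**Lemma 3.4 (Low Nodes).** At the start of a round of phase $i$, let $Y$ be a component of the subgraph induced by the active low nodes. If $Y$ is not $i$-noisy, at least $\gamma|Y|$ of its nodes move in that round.

*Proof.* An edge from $Y$ to an active node either lies inside $Y$ or ends at a node that is not low. In both cases, its earlier endpoint in a degeneracy ordering is in $Y$. There are therefore at most $\sum_{u\in Y}k(u)$ such edges. Each contributes at most $1$ to the total load of $Y$, so this load is at most $(1-3\gamma)K_i|Y|$.

A node that does not move has $K_i<\ell_u+E_{u,i}$. By (3) with unit weights, there are at most $(1-\gamma)|Y|$ such nodes. ∎

**Lemma 3.5 (Number of Wrong Nodes).** Let $Z_i=\frac m{\lambda_i}\sum_uX_{u,i}$. The number of nodes wrong in phase $i$ is at most
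$$3mZ_i+mn\,e^{-\gamma T_i/m}\,\mathbf 1[T_i<T^*].$$

*Proof.* Disjoint $i$-noisy sets contain at most $Z_i$ nodes in total. By Lemma 3.3, at most $Z_i$ high nodes are wrong.

Let $\Gamma=\sum_{u\text{ low}}(m-x_u)$. The number of active low nodes lies between $\Gamma/m$ and $\Gamma$. By Lemma 3.4, a round lowers $\Gamma$ by at least $\gamma(\Gamma/m-Z_i)$. The new value $\Gamma'$ thus satisfies
$$\Gamma'-mZ_i\le(1-\gamma/m)(\Gamma-mZ_i).$$
Hence at most $mZ_i+mne^{-\gamma T_i/m}$ low nodes remain active. If $T_i=T^*$, the second term is at most $1/2$. Since the count is an integer, it is then at most $2mZ_i$. ∎

**Lemma 3.6 (One Node).** Each node $v$ is wrong in phase $i$ with probability at most $C(\Delta+\log n)e^{-c\lambda_i}$.

*Proof.* If $T_i<T^*$, then $T^*e^{-\lambda_i/8}\ge1$ and the bound is trivial. Assume $T_i=T^*$.

We claim that a wrong node $v$ lies in a connected $i$-noisy set. If $v$ is high, this is Lemma 3.3. If $v$ is low, follow its component $Y$ among the active low nodes through the phase. The component only shrinks. If it were never noisy, Lemma 3.4 would multiply $\sum_{u\in Y}(m-x_u)$ by at most $1-\gamma/m$ in each round. The sum would end below $1$, although $v$ is still active. This proves the claim.

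By (2), $\mathbb E\,e^{X_{u,i}/4}\le13$. So a fixed set of $s$ nodes is noisy with probability at most $(13e^{-\lambda_i/(4m)})^s$. At most $\Delta^{2s}$ connected sets of size $s$ contain $v$, because each is traced by a walk of length $2(s-1)$ from $v$.

Summing over $s$ bounds the probability by $26\Delta^2e^{-\lambda_i/(4m)}$ whenever that number is below $1$. The probability is therefore always at most the square root of that number. ∎

**Lemma 3.7 (Out-Degree).** Every node satisfies $\mathrm{out}(v)\le\hat k(v)+2\sigma\max_iX_{v,i}$.

*Proof.* If $v$ never exits, then $\hat k(v)\ge n$. Otherwise consider its last move, in phase $i=i(v)$. At the start of that round, every later neighbor is active and has level at most $m-1=x_v$. Each therefore adds at least $1/2$ to $\ell_v$. Hence
$$\mathrm{out}(v)\le2(K_i+E_{v,i})\le2(1+\gamma)K_i+2\sigma X_{v,i},$$
and $2(1+\gamma)\le\kappa$. ∎

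**Theorem 3.8.** Algorithm 1 is $\varepsilon$-LEDP and uses $O(\log^2n)$ rounds. On every graph, for every $t\ge0$,

$$\text{(a)}\qquad \frac1n\sum_v\Pr[\mathrm{err}_{2+\eta}(v)>t]\le Ce^{-c\varepsilon t},$$

$$\text{(b)}\qquad \Pr[\mathrm{err}_{2+\eta}(v)>t]\le C(\Delta+\log n)\,e^{-c\varepsilon t}\quad\text{for every node }v.$$

Both bounds also hold with $\mathrm{out}(v)-(2+\eta)k(v)$ in place of the error.

*Proof.* Since $\varepsilon K_0=O(1)$, we may assume $t\ge\kappa K_0$. We claim that if the error of $v$ exceeds $t$, then $v$ is wrong in some phase with $K_i>t/3$.

- Suppose $k(v)>\hat k(v)+t$. Take the largest $i$ with $\kappa K_i<k(v)$. Then $i(v)\le i<i^*$, so $v$ is high and has exited by the end of phase $i$. By (1), $3K_i\ge\kappa K_{i+1}\ge k(v)>t$.
- Suppose $\hat k(v)>(2+\eta)k(v)+t$. Then $i(v)\ge1$, and $v$ is active at the end of phase $i=i(v)-1$. As $\hat k(v)=\kappa(1+\gamma)K_i$, inequality (1) shows that $v$ is low and that $3K_i>t$.

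Such phases have $\lambda_i\ge c\varepsilon t$. By (2), $\mathbb EX_{u,i}\le24e^{-\lambda_i/4}$. Also, $T_i\ge\lambda_i/8$ whenever $T_i<T^*$. Lemma 3.5 therefore bounds the expected fraction of nodes wrong in phase $i$ by $Ce^{-c\lambda_i}$.

Summing over these phases, using $\lambda_{i+1}\ge\lambda_i+1$, gives (a). Summing Lemma 3.6 gives (b). The statement on out-degrees follows from Lemma 3.7, since (2) gives $\Pr[\max_iX_{v,i}>y]\le Ce^{-y/2}$. ∎

Integrating (a) gives expected mean error $O(1/\varepsilon)$. On graphs without isolated nodes, the same bound follows for the mean of $\max\{\hat k/k,\,k/\hat k\}$, the quantity measured in [13]. A union bound in (a) gives simultaneous error $O(\log n/\varepsilon)$ with high probability.

The bound on the mean also holds under the stricter privacy accounting of [13].

**Corollary 3.9.** There is a protocol in which each node runs only Laplace randomizers, with budgets summing to at most $\varepsilon/2$, and
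$$\frac1n\sum_v\Pr[\mathrm{err}_{2+\eta}(v)>t]\le Ce^{-c(\varepsilon t)^{1/4}}.$$

*Proof.* In Algorithm 1, set $\xi_v=0$, use $T_i=\min\{T^*,\lceil\lambda_i^{1/4}\rceil\}$, and draw $\nu\sim\mathrm{Lap}(\sigma\sqrt{\lambda_i})$ in phase $i$. Each node spends at most $\frac2\sigma\sum_i\lambda_i^{-1/4}\le10h/\sigma\le\varepsilon/2$.

In place of (2) we have $\Pr[X_{u,i}>y]\le2\lambda_i^{5/4}e^{-(\lambda_i+y)/\sqrt{\lambda_i}}$. Lemma 3.5 is deterministic and still applies. It now bounds the expected fraction of wrong nodes by $Ce^{-c\lambda_i^{1/4}}$. Sum over phases as before. ∎

## 4 Lower Bounds for Any Number of Rounds

### 4.1 Percentiles and Maximum Degree

**Proposition 4.1.** Let $\alpha\ge1$, $t\ge0$ and $n\ge4t+4$. Every $\varepsilon$-edge differentially private algorithm, even a central one, has an input on which
$$\frac1n\sum_v\Pr[\mathrm{err}_\alpha(v)>t]\ge\frac14e^{-\varepsilon(2t+1)}.$$

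*Proof.* Let $k=\lfloor2t\rfloor+1$ and fix a clique on $k+1\le n/2$ nodes. By independent fair coins, make each other node either isolated or adjacent to $k$ fixed clique nodes. Its core number is $0$ or $k$, and no estimate has error at most $t$ in both cases.

Fix the other coins. By group privacy, the node's two failure probabilities satisfy $1-p_0\le e^{\varepsilon k}p_1$. Their average is therefore at least $e^{-\varepsilon k}/2$. ∎

**Theorem 4.2.** Let $\Delta<n$, and let $k\ge1$ be an integer with $4k^2e^{\varepsilon k}\le\Delta$. Every $\varepsilon$-LEDP protocol that is individually $(\alpha,\zeta)$-accurate for degree $\Delta$ has $\zeta\ge(k-\alpha)/2$. In particular, $\zeta=\Omega(\log\Delta/\varepsilon)$ once $\Delta\ge C_\alpha\varepsilon^{-5}$, where $C_\alpha$ depends only on $\alpha$.

*Proof.* Let $G_\emptyset$ be a star with $\Delta$ leaves, padded with isolated nodes. Let $G_S$ add a clique on a set $S$ of leaves. The center has core number $1$ in $G_\emptyset$, and core number $k$ in $G_S$ when $|S|=k$.

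Let $W_S$ be the likelihood ratio of the transcript under $G_S$ against $G_\emptyset$. Expectations below are under $G_\emptyset$. For disjoint $S,S'$, the product formula for transcripts shows that $W_SW_{S'}$ is the likelihood ratio of the graph with both cliques. Its expectation is thus $1$. For arbitrary $k$-sets, group privacy gives $W_S\le e^{\varepsilon k|S\cap S'|}W_{S\setminus S'}$. Hence $\mathbb E[W_SW_{S'}]\le e^{\varepsilon k|S\cap S'|}$.

For independent uniform $k$-sets $S,S'$,
$$\mathbb E\,e^{\varepsilon k|S\cap S'|}\le\sum_{j=0}^k\binom kj(e^{\varepsilon k}-1)^j\Big(\frac k\Delta\Big)^j\le\exp\Big(\frac{k^2e^{\varepsilon k}}\Delta\Big)\le e^{1/4}.$$
By Cauchy–Schwarz, the transcripts on $G_\emptyset$ and on a random $G_S$ are within total variation distance $\frac12\sqrt{e^{1/4}-1}<\frac13$.

If $k-\zeta>\alpha+\zeta$, the estimate at the center would distinguish them with advantage $1/3$, a contradiction. For the last statement, take $k=\lfloor\ln\Delta/(2\varepsilon)\rfloor$. ∎

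This cost is specific to the local model.

**Proposition 4.3.** There is a central $\varepsilon$-edge differentially private algorithm with $\Pr[\mathrm{err}_2(v)>t]\le e^{-\varepsilon t/2}$ for every graph and node.

*Proof.* Divide one unit of mass per edge between its endpoints so as to minimize $\sum_v\rho(v)^2$, where $\rho(v)$ is the mass at $v$. At the optimum, an edge $\{a,b\}$ gives mass to $a$ only if $\rho(a)\le\rho(b)$. We verify two known properties [2, 10].

First, $\rho(v)\le k(v)\le2\rho(v)$. The set $\{u:\rho(u)\ge\rho(v)\}$ receives mass only from its internal edges, so its minimum degree is at least $\rho(v)$. For the other inequality, let $Y$ be the set of nodes $u$ in the $k(v)$-core with $\rho(u)\le\rho(v)$. It receives all the mass of the core's edges that meet it. Hence $k(v)|Y|/2\le\rho(v)|Y|$.

Second, adding an edge lowers no mass. Otherwise let $\rho'$ be the new vector, so that $U=\{u:\rho'(u)<\rho(u)\}$ is nonempty. Some old edge $\{a,b\}$ with $a\in U$ and $b\notin U$ has shifted mass from $a$ to $b$. Then $\rho(a)\le\rho(b)\le\rho'(b)\le\rho'(a)$, a contradiction.

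The total mass grows by $1$, so $\rho$ has $\ell_1$-sensitivity $1$. Output $2(\rho(v)+\mathrm{Lap}(1/\varepsilon))$ for each $v$. ∎

### 4.2 A Locality Theorem

Let $G=(V,E)$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Suppose its set $I$ of isolated nodes has size at least $n/2$. Assign IDs by a uniformly random bijection $\pi:V\to[n]$, and run a list-wise $\varepsilon$-private protocol with $T$ steps on the labeled graph.

For a sufficiently large absolute constant $C_0$, set
$$L=\big\lceil(2\Delta e^{\varepsilon\Delta})^{C_0\Delta}\big\rceil,\qquad\text{and assume } n\ge e^{L^2}.$$
We will show that the protocol cannot tell apart two nodes whose balls of radius $L$ agree. The plan is to divide the run into a bounded number of epochs, and to bound how far influence spreads during them. Write $\Lambda=e^{\varepsilon\Delta}$ and $q=\Delta+1$.

**Likelihood Ratios.** Let $Q$ be the law of the transcript on the empty graph. For an ID $a$ and a list $B$ with $|B|\le\Delta$, let
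$$w_{a,B}(t)=\frac{p_a(B;\Pi_{\le t})}{p_a(\emptyset;\Pi_{\le t})}\in[\Lambda^{-1},\Lambda].$$
This process starts at $1$ and changes only when $a$ speaks.

Say that $a$ *uses* $B$ at a step if it draws its message from the conditional law given the list $B$ and the transcript so far. In a *hybrid run*, each $a$ uses some list $B_a$ up to a stopping time $s_a$, and uses $\emptyset$ afterwards. The lists need not come from a graph. Multiplying one-step probabilities gives two facts.

- **(H1)** The hybrid run has density $\prod_aw_{a,B_a}(s_a)$ with respect to $Q$.
- **(H2)** If $a$ uses $\emptyset$ throughout a hybrid run, every $w_{a,B}$ is a martingale in that run. Martingales of distinct IDs never jump at the same step. So, for distinct such IDs, a product of their increments between stopping times $s\le s'$ has conditional mean zero at time $s$.

**Epochs.** Sample $(a,B)$ by choosing $|B|$ uniformly from $\{1,\dots,\Delta\}$, then $a$ uniformly, and then $B\subseteq[n]\setminus\{a\}$ uniformly. Put
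$$\theta=\frac{(24\Delta^3\Lambda^9)^{-q}}{2\Delta},\qquad R=\lceil100\Lambda^2/\theta\rceil.$$
For large $C_0$ we have $L\ge R+8$ and $\Lambda^2/n\le\theta$.

Let $\tau_0=0$. Let $\tau_r$ be the first $t>\tau_{r-1}$ with $\mathbb E_{a,B}(w_{a,B}(t)-w_{a,B}(\tau_{r-1}))^2\ge\theta$, or $T$ if there is none. One step changes this average by at most $\Lambda^2/n$. So on every transcript,
$$\mathbb E_{a,B}\big(w_{a,B}(\tau_r)-w_{a,B}(\tau_{r-1})\big)^2\le2\theta.\tag{4}$$

**Lemma 4.4.** In the true run, $\Pr[\tau_R<T]\le1/100$.

*Proof.* Fix $\pi$, $a$ and $B$. Consider the hybrid run that differs from the true run only in that $a$ always uses $\emptyset$. In this run $w_{a,B}$ is a mean-one martingale bounded by $\Lambda$. The expected sum of its squared increments over all epochs is thus at most $\Lambda$.

The true run has density at most $\Lambda$ with respect to this hybrid, so its expectation is at most $\Lambda^2$. Average over $(a,B)$. On the event $\tau_R<T$ the averaged sum is at least $R\theta$, and Markov's inequality applies. ∎

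We now stop the protocol at $\tau_R$. For $v\in V$ write
$$w_v=w_{\pi(v),\pi(N(v))},\qquad d_v(r)=w_v(\tau_r)-w_v(\tau_{r-1}).$$
From here on, $\mathbb E$ is taken over a uniform $\pi$ and an independent $\Pi\sim Q$. For $F\subseteq V\setminus I$, let $W_F=\prod_{v\in F}w_v(\tau_R)$. By (H1), this is the density of the experiment in which the nodes outside $F$ are *muted*, meaning that they always use $\emptyset$.

Fix a node $u\notin I$ and let $\|f\|_u=\mathbb E\,\big|\mathbb E[f\mid\Pi,\pi(u)]\big|$. For a difference of two densities, this is twice the total variation distance between the corresponding laws of $(\Pi,\pi(u))$.

**Lemma 4.5 (Muting).** If $z\in F$ is at distance at least $L$ from $u$, then $\|W_F-W_{F\setminus\{z\}}\|_u\le\Delta^{-2L}/100$.

*Proof.* We expand the difference into *terms*, each a product with one factor per node $v\in F$. In a term, a node is

- *free* if its factor is $w_v(\tau_R)$;
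- *frozen* if its factor is $w_v(\tau_j)$ for some $j<R$;
- *marked with epoch $j$* if its factor is $d_v(j)$.

Start from $W_F-W_{F\setminus\{z\}}=\sum_{r=1}^Rd_z(r)\,W_{F\setminus\{z\}}$.

Given a term, let $r$ be its largest marked epoch, and let its *front* $J$ be the set of nodes marked with $r$. Call the term *long* if it has $L$ marks. Otherwise, call it *sealed* if no free node is adjacent to $J$. If it is neither, take the first free neighbor $v$ of $J$ in a fixed order on $V$, and substitute
$$w_v(\tau_R)=w_v(\tau_{r-1})+\sum_{j=r}^Rd_v(j).$$
Repeat until every term is long or sealed.

Two properties are maintained. The marked nodes form a connected set containing $z$. Also, given $\pi$, every factor that is neither free nor in the front is determined by time $\tau_{r-1}$.

A final term with $s$ marks results from at most $\Delta s$ substitutions. It is specified by which $s-1$ of these created marks, together with the nondecreasing sequence of marked epochs. The number of such terms is at most
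$$\binom{\Delta s}{s-1}\binom{R+s-1}{s}\le2^R(6\Delta)^s.\tag{5}$$

*Long terms.* Write the term as $\Phi\prod_{v\in M}d_v$, where $M$ is the marked set and $\Phi>0$ collects the other factors. By (H1), $\mathbb E\Phi=1$. Fix $\Pi$, and let $\mu$ be the distribution on labelings proportional to $\Phi$.

Exchanging the IDs of two nodes changes each of their own factors by at most $\Lambda^2$. It changes at most $2\Delta$ further factors, each by at most $e^{2\varepsilon}$. So $\Phi$ changes by a factor of at most $\Lambda^8$. Consequently, under $\mu$, given the IDs of at most $n/2$ nodes, a further node takes any particular ID with probability at most $D/n$, where $D=2\Lambda^8$.

View $g_v=|d_v|$ as a function on $[n]^{N[v]}$ that vanishes on tuples with repeated entries. Integrate out the at most $qL\le n/2$ IDs of $N[M]$ one at a time, each conditionally on those that remain. At most $q$ of the functions depend on the ID $a$ being integrated. By Hölder's inequality, we get an upper bound by replacing each such function $g$ with $(\frac Dn\sum_ag^q)^{1/q}$. Each function is replaced at most $q$ times, so
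$$\mathbb E_\mu\prod_{v\in M}g_v\le\prod_{v\in M}D\,\big(\mathrm{avg}\,g_v^q\big)^{1/q},$$
where the averages are uniform over $[n]^{N[v]}$.

We have $g_v\le\Lambda$, and $\mathrm{avg}\,g_v^2\le2\Delta\theta$ by (4). Each factor on the right is thus at most $D\Lambda(2\Delta\theta)^{1/q}=1/(12\Delta^3)$. This holds for every $\Pi$, so the term has $L^1$ norm at most $(12\Delta^3)^{-L}$. By (5), the long terms contribute at most $2^{R-L}\Delta^{-2L}\le\Delta^{-2L}/256$.

*Sealed terms.* There are fewer than $L$ marks, so $u\notin J$. Condition on the IDs of all nodes outside $J\cup I$. This includes $\pi(u)$, so it can only increase the norm. The IDs of $J$ now form a uniform injection $x$ into a fixed set $U$ of at least $n/2$ IDs.

Write the term as $A_x\,\Xi\,\Phi$. Here $A_x$ contains the factors of the nodes in $N[J]$, $\Xi$ contains the other marked factors, and $\Phi$ contains the rest. Only $A_x$ depends on $x$. Also $|A_x|\le\Lambda^{qL}$ and $|\Xi|\le\Lambda^L$. By (H1), $\Phi$ is the density of a hybrid run $Q'$ in which all IDs in $U$ use $\emptyset$.

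Since the term is sealed, $A_x$ is $\prod_{v\in J}d_v(r)$ times a quantity determined by time $\tau_{r-1}$. If $x$ and $x'$ have disjoint images, (H2) gives $\mathbb E_{Q'}[A_xA_{x'}]=0$. Two independent injections have intersecting images with probability at most $2L^2/n$. By Cauchy–Schwarz,
$$\mathbb E_{Q'}\big[|\Xi|\cdot|\mathbb E_xA_x|\big]\le\Lambda^{2qL}L\sqrt{2/n},$$
and this bounds the norm of the term.

There are at most $2^R(6\Delta)^L$ sealed terms. As $n\ge e^{L^2}$, they contribute at most
$$\exp\big(O(L(\varepsilon\Delta^2+\log\Delta))-L^2/2\big),$$
which is below $\Delta^{-2L}/200$ for large $C_0$. ∎

**Theorem 4.6 (Locality).** In the setting of this subsection, let $u,u'\notin I$ have isomorphic rooted balls of radius $L$. Then $(\Pi,\pi(u))$ and $(\Pi,\pi(u'))$ are within total variation distance $1/10$.

*Proof.* By Lemma 4.4, stopping at $\tau_R$ costs at most $2/100$ in total. Write $B_j(\cdot)$ for the ball of radius $j$. Let $V_{\rm far}$ be the set of non-isolated nodes at distance more than $L+1$ from both $u$ and $u'$. Put
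$$F=B_{L-1}(u)\cup V_{\rm far},\qquad F'=B_{L-1}(u')\cup V_{\rm far}.$$

Passing from $V\setminus I$ to $F$ mutes at most $2\Delta^{L+2}\le2\Delta^{2L}$ nodes, each at distance at least $L$ from $u$. By Lemma 4.5, this changes the law of $(\Pi,\pi(u))$ by at most $1/100$. The same holds for $F'$ and $u'$.

Extend the isomorphism $B_L(u)\to B_L(u')$ to a permutation $\varphi$ of $V$ that fixes every node outside the two balls. Then $\varphi(F)=F'$, and $\varphi(N(v))=N(\varphi(v))$ for all $v\in F$. Hence
$$W_F(\pi\circ\varphi)=W_{F'}(\pi),\qquad(\pi\circ\varphi)(u)=\pi(u').$$
Since $\pi\circ\varphi$ is uniform, the two muted laws are equal. ∎

### 4.3 Consequences for Core Numbers

**Theorem 4.7.** The following hold for list-wise $\varepsilon$-private protocols with any number of rounds.

(a) There is an absolute constant $C_1$ with this property. Let $k$ be an integer with $2\le k<\Delta$ and $C_1(\varepsilon k^2+k\ln k)\le\ln\ln n$. Then individual $(\alpha,\zeta)$-accuracy for degree $\Delta$ requires $\zeta\ge(k-\alpha)/2$. In particular, $\zeta=\Omega(\min\{\Delta,\sqrt{\log\log n}\})$ for constant $\alpha$ and sufficiently large $\Delta$ and $n$.

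(b) Fix $\alpha<2$ and $t\ge0$. For all sufficiently large $n$, every protocol has an input on which $\frac1n\sum_v\Pr[\mathrm{err}_\alpha(v)>t]\ge1/5$.

*Proof.* (a) Take $L$ for the degree bound $k+1$. For large $C_1$, the hypothesis gives $n\ge e^{L^2}$.

Let $G$ contain two complete $k$-ary trees of depth $L+1$, with roots $u$ and $u'$. In the second tree, join each group of $k$ sibling leaves into a clique. These components have at most $2k^{L+2}\le n/2$ nodes, and we leave the other nodes isolated. Then $k(u)=1$, $k(u')=k$, and the two balls of radius $L$ are isomorphic.

Suppose $k-\zeta>\alpha+\zeta$. The event $\hat k\le\alpha+\zeta$ then has probability at least $2/3$ at $\pi(u)$ and at most $1/3$ at $\pi(u')$. This contradicts Theorem 4.6.

(b) Choose $k$ with $(2-\alpha)k>2t$, and take $L$ for the degree bound $2k$. Let $G$ consist of the $k$-th powers of a path and of a cycle, each on $\lfloor n/4\rfloor$ nodes, together with isolated nodes. The core numbers in the two components are $k$ and $2k$. No estimate has error at most $t$ for both values.

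All but $2kL$ path nodes have the same ball of radius $L$ as the cycle nodes. Pair them with distinct cycle nodes. By Theorem 4.6, the two failure probabilities in each pair sum to at least $9/10$. The expected fraction of failures is at least $9/40-o(1)$, and some labeling attains this. ∎

## 5 Conclusion

Local privacy does not force the error of a typical core number to grow with the network. Soft peeling has mean error $O(1/\varepsilon)$ and optimal percentiles on every graph. For an individual node, the maximum degree determines the optimal error, $\Theta(\log\Delta/\varepsilon)$, once $\Delta\ge\log^{\Omega(1)}n$. A trusted curator avoids this cost.

Three limitations remain. For smaller degrees, our bounds on the dependence on $n$ differ: $\sqrt{\log\log n}$ from below and $\log\log n$ from above. Theorem 4.7 is proved for list-wise privacy, and does not cover protocols that are private only because the privacy losses of an edge's two endpoints cancel. Finally, the constants in Algorithm 1 are large, and we have not evaluated it experimentally.
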